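# The Effective Action Dimension in Weighted Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Yang, Yuan and Zhong use expert demonstrations to reweight offline data toward the optimal policy. For a $\beta$-Hölder $Q^*$ with $k$ state and $l$ action coordinates, they obtain the rate $n^{-\beta/(2\beta+k+l)}$. The reweighted distribution contains only optimal actions, so we ask whether the action dimension belongs in the rate at all. We study the $L^2$ risk under that distribution, without Bellman completeness. The action dimension drops out of the minimax rate if and only if $\beta\le2$. For $\beta>2$ a positive fraction of it remains, but never the whole. A scalar action counts as exactly $1-2/\beta$ dimensions when $Q^*$ is concave in the action or the state is scalar. When $2<\beta<l/k$, the minimax rate is $n^{-2/(4+k)}$. These results follow from new bounds on the metric entropy of maxima of smooth families.

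**Keywords:** Offline Reinforcement Learning, Density Ratio, Continuous Actions, Metric Entropy, Minimax Rate.

## 1. Introduction

Offline reinforcement learning estimates the optimal action-value function $Q^*$ from previously collected transitions. In continuous control, its statistical theory usually treats $Q^*$ as a smooth function of $d=k+l$ variables. States and actions then enter the convergence rate in the same way.

Kang et al. [1] weight the Bellman residual by the density ratio $w^*=dP^{\pi^*}/dP^{\pi^b}$ between the optimal and behavior distributions, which they estimate from expert demonstrations. Up to logarithms and the error in the weight, their rate is $n^{-\beta/(2\beta+d)}$. Under $P^{\pi^*}$, however, $Q^*(x,a)$ equals $V^*(x)=\max_{a'}Q^*(x,a')$, which depends on the state alone. This raises a question:

> *After the data have been reweighted toward the optimal policy, how much does the action dimension still cost?*

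One cannot simply replace $d$ by $k$. The function $V^*$ can have kinks however smooth $Q^*$ is. An optimal policy can be discontinuous, and its graph can be dense in the state-action space.

Say that the *effective dimension* is $D$ if the minimax rate is $n^{-\beta/(2\beta+D)+o(1)}$. Our contributions are the following.

- **A threshold at $\beta=2$.** For all $k$ and $l$, the effective dimension is $k$ when $\beta\le2$. For $\beta>2$ we bound it by explicit numbers lying strictly between $k$ and $k+l$. Thus $n^{-\beta/(2\beta+d)}$ can be improved by a power of $n$ for every smoothness and every dimension.
- **Exact exponents above the threshold.** For a scalar action the effective dimension is $k+1-2/\beta$, provided that $Q^*$ is concave in the action or $k=1$. For $l>\beta k$ it is $\beta k/2$.
- **Entropy of optimal value functions.** We prove the corresponding bounds for the class $\{\max_af(\cdot,a):f\text{ is }\beta\text{-Hölder}\}$. They require no uniqueness, nondegeneracy or continuity of the maximizer.

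In the remaining cases with $\beta>2$, our bounds do not match and the exact exponent stays open.

### 1.1. Related Work

The rate $n^{-\beta/(2\beta+d)}$ is the usual benchmark for smooth action-value functions. It appears for policy evaluation in [2] and for $Q^*$ estimation in [1, 3]. Van der Laan and Kallus [4] use occupancy weighting to obtain $L^2$ guarantees under the target policy without completeness, and for Hölder classes their rate is again this one. These upper bounds pay for the complexity of the whole class of state-action functions. Haußmann et al. [5] show that the action dimension is unavoidable for policy loss, where the learner must search for good actions. In our problem the weight supplies those actions.

The statistical step of our proof is standard. It combines the on-policy contraction of Tsitsiklis and Van Roy [6], in the discounted form used in [4], with a minimax residual in the manner of [7, 8].

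Maxima of smooth families were studied by Yomdin [9]. Their semiconvexity is classical, and was recently noted for $Q$-learning in [10]. With Bronshtein's theorem [11] it gives the entropy bound $\varepsilon^{-k/2}$ for $\beta\ge2$, and our case $\beta\le2$ is a short consequence of that theorem. Covering bounds for definable optimization problems appear in [12]. For $\beta>2$ we know of no earlier bound for our class below $\min\{\varepsilon^{-k/2},\varepsilon^{-d/\beta}\}$.

We borrow three geometric ideas: Yomdin's discrete Remez inequality [13], Dudley's device of discretizing position plus gradient [14], and Whitney's construction of smooth maps with many critical values [15].

### 1.2. Outlines

Section 2 fixes the setting, and Section 3 defines the estimator. Section 4 states the results and sketches their proofs. Section 5 concludes. Appendix A contains the full proofs, and Appendix B collects auxiliary results.

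## 2. Preliminaries

### 2.1. Notations

Let $\mathcal X=[0,1]^k$, $\mathcal A=[0,1]^l$ and $d=k+l$, with $k,l\ge1$. We write $|\cdot|$ for the Euclidean norm and $\mathcal N(\mathcal G,\varepsilon)$ for the covering number of $\mathcal G$ in the supremum norm. Positive constants $c,C$ may change from line to line. They depend on fixed parameters, but never on the sample size, the scale, or the particular function or decision process. Set
$$\rho_n(D)=n^{-\beta/(2\beta+D)}.$$

### 2.2. Markov Decision Process

Consider a Markov decision process (MDP) on $\mathcal X\times\mathcal A$ with discount factor $\gamma\in[0,1)$ and rewards in $[0,R_{\max}]$. Put $B=R_{\max}/(1-\gamma)$ and $V_f(x)=\max_{a\in\mathcal A}f(x,a)$. The function $Q^*$ is the unique bounded fixed point of
$$\mathcal T^*Q(x,a)=\mathbb E[R+\gamma V_Q(X')\mid X=x,A=a],$$
and $V^*=V_{Q^*}$. The data $\mathbb D=\{(X_i,A_i,R_i,X_i')\}_{i=1}^n$ are i.i.d. transitions with $(X_i,A_i)\sim P^{\pi^b}$.

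We take $P^{\pi^*}$ to be the normalized discounted occupancy of an optimal policy, started from an arbitrary initial law. Write $\mathbb E_*$ and $\|\cdot\|_*$ for its expectation and $L^2$ norm. The upper bounds use only two properties:
$$Q^*(X,A)=V^*(X)\quad P^{\pi^*}\text{-a.s.},\qquad \gamma\,\mathbb E_*g(X')\le\mathbb E_*g(X)\quad\text{for all }g\ge0.\tag{1}$$
A stationary law of an optimal policy also has both.

### 2.3. Function Classes

**Definition 2.1 (Hölder classes).** Write $\beta=p+q$ with $p\in\mathbb N_0$ and $q\in(0,1]$. The $\beta$-Hölder norm of a function on Euclidean space is the largest of the supremum norms of its derivatives of order at most $p$ and the $q$-Hölder constants of its derivatives of order $p$. Fix $M>0$. The class $\mathcal H^\beta$ consists of the restrictions to $[0,1]^d$ of functions with norm at most $M$. The subclass $\mathcal H^\beta_{\rm c}$ consists of those that are concave in $a$ for every $x$.

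**Definition 2.2 (Value class).** For $\mathcal F\subseteq\mathcal H^\beta$, let $\mathcal V(\mathcal F)=\{V_f:f\in\mathcal F\}$.

## 3. Methodology

The criterion in [1] is
$$\mathcal L_{w^*}(Q)=\big|\mathbb E_{P^{\pi^b}}[w^*(Q-\mathcal T^*Q)]\big|.$$
It vanishes at the constant function $\mathbb E_*R/(1-\gamma)$, so we measure error by the stronger loss $\|Q-Q^*\|_*$. This loss concerns $Q^*$ along the optimal policy and does not assess other actions.

We keep the first stage of [1], which produces a weight $\widehat w$ from a separate sample. For the second stage, let $\mathcal G$ be a finite set of measurable functions $\mathcal X\to[0,B]$, and let $c_\gamma=1-\sqrt\gamma$. For $V,U\in\mathcal G$ and $g=V-U$, define
$$\widehat{\mathcal L}(V,U)=\frac1n\sum_{i=1}^n\widehat w(X_i,A_i)\,g(X_i)\Big\{V(X_i)-R_i-\gamma V(X_i')-\frac{c_\gamma}2g(X_i)\Big\}.$$
The estimator is
$$\widehat V\in\arg\min_{V\in\mathcal G}\max_{U\in\mathcal G}\widehat{\mathcal L}(V,U),\qquad \widehat Q(x,a)=\widehat V(x).\tag{2}$$
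We take $\mathcal G$ to be a cover of the value class, which is much smaller than a cover of $\mathcal H^\beta$. We make no claim of computational efficiency.

## 4. Theoretical Analysis

**Assumption 4.1.** The ratio $w^*=dP^{\pi^*}/dP^{\pi^b}$ exists. The weight $\widehat w$ is independent of $\mathbb D$ and takes values in $[0,\Psi]$, where $\Psi\ge1$. Its error is denoted by
$$\varepsilon_w^2=\mathbb E\big\|\sqrt{\widehat w}-\sqrt{w^*}\big\|^2_{L^2(P^{\pi^b})}.$$

**Assumption 4.2.** $Q^*\in\mathcal F$, where $\mathcal F$ is $\mathcal H^\beta$ or $\mathcal H_{\rm c}^\beta$.

For $\beta>2$, define $\theta=1-2/\beta$, $\kappa=k(\beta/2-1)$, and
$$\underline d=k+\sum_{i=1}^l\theta^{\lceil i/k\rceil},\qquad \overline d=k+\min\Big\{\frac{\kappa\,l}{\kappa+1},\ \kappa\Big\}.$$
Then $k<\underline d\le\overline d<k+l$. Fix any $\eta>0$ and define $D_-$ and $D_+$ by any applicable row of the following table.

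| Case | Range | Class $\mathcal F$ | $D_-$ | $D_+$ |
|---|---|---|---|---|
| (a) | $\beta\le2$ | either | $k$ | $k$ |
| (b) | $\beta>2$ | either | $\underline d$ | $\overline d+\eta$ |
| (c) | $\beta>2$, $l=1$ | $\mathcal H^\beta_{\rm c}$, and also $\mathcal H^\beta$ if $k=1$ | $k+1-2/\beta$ | $k+1-2/\beta+\eta$ |
| (d) | $\beta>2$, $l>\beta k$ | $\mathcal H^\beta$ | $\beta k/2$ | $\beta k/2$ |

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. Let $\mathcal G$ be a smallest $\rho_n(D_+)$-cover of $\mathcal V(\mathcal F)$, clipped to $[0,B]$. Then the estimator (2) satisfies*
$$\big(\mathbb E\|\widehat Q-Q^*\|_*^2\big)^{1/2}\le C\{\rho_n(D_+)+\varepsilon_w\}.$$
*The same bound holds for the excess risk $\mathbb E[\mathcal L_{w^*}(\widehat Q)-\mathcal L_{w^*}(Q^*)]$.*

Define the minimax risk
$$\mathfrak M_n(\mathcal F)=\inf_{\widehat Q}\sup\big(\mathbb E\|\widehat Q-Q^*\|_*^2\big)^{1/2}.$$
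The supremum is over MDPs with $Q^*\in\mathcal F$, initial laws, optimal policies, and behavior laws with $w^*\le\Psi$. The estimator may be any function of state and action. It is given $\mathbb D$ and the two laws $P^{\pi^b}$ and $P^{\pi^*}$, which amounts to unlimited perfect demonstrations.

**Theorem 4.2.** *In each case of the table,*
$$c\,\rho_n(D_-)\le\mathfrak M_n(\mathcal F)\le C\rho_n(D_+).$$
*In particular, $\mathfrak M_n(\mathcal F)=\mathcal O(n^{-\beta/(2\beta+k)})$ if and only if $\beta\le2$.*

**Remark 4.1.** If $\widehat w\ge\Phi>0$, then $\varepsilon_w^2\le\Phi^{-1}\mathbb E\|\widehat w-w^*\|^2_{L^2(P^{\pi^b})}$. This is the quantity treated in Lemma 4.1 of [1] in terms of the number and quality of demonstrations. Theorem 4.1 therefore keeps that first-stage contribution and improves the exponent of $n$. For $k=l=\beta=2$, the rate improves from $n^{-1/4}$ to $n^{-1/3}$. For $k=l=1$ and $\beta>2$, the exact exponent is $\beta^2/(2\beta^2+2\beta-2)$.

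**Remark 4.2.** The cost above the threshold comes from concentrated optimal policies. Suppose instead that $\pi^*(\cdot\mid x)$ has a density bounded by a known constant $K$. Then $T=\lceil K\log n\rceil$ independent uniform actions miss the optimal set at $x$ with probability at most $1/n$. By Fubini's theorem, some fixed actions satisfy $\|\max_{t\le T}Q^*(\cdot,a_t)-V^*\|_*^2\le B^2/n$. Maxima of $T$ Hölder functions of $x$ have entropy $\mathcal O(T\varepsilon^{-k/\beta})$. Lemma 4.1 below then gives the rate $(\log n/n)^{\beta/(2\beta+k)}+\varepsilon_w$ for every $\beta$.

**Proof Sketch of Theorems 4.1 and 4.2.** The proof has three parts.

**Bound the estimation error.** Property (1) makes the population criterion coercive, which gives an oracle inequality.

**Lemma 4.1.** *Under Assumption 4.1, for every finite $\mathcal G$ as in Section 3 and an absolute constant $C$,*
$$\big(\mathbb E\|\widehat V-V^*\|_*^2\big)^{1/2}\le\frac C{1-\gamma}\Big\{\min_{V\in\mathcal G}\|V-V^*\|_*+B\sqrt{\frac{\Psi\log(2|\mathcal G|)}n}+B\varepsilon_w\Big\}.$$

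**Bound the entropy.** To describe $V_f$ within $h^\beta$, it suffices to know $f$ on enough cubes of side $h$ to offer each state a nearly optimal action. We count those cubes through a dichotomy.

Where the set of maximizers is sparse at every scale in a range, it meets few cubes. Where it is dense at some scale $r$, the gradient $\nabla_af$ has so many zeros that $f$ is almost constant in the action. The competing functions $f(\cdot,a)$ then fall into boundedly many clusters. Within a cluster their differences have curvature $\mathcal O(r^{\beta-2})$, so few of them are needed. Balancing the two counts gives the main lemma.

**Lemma 4.2.** *In each case of the table, $\log\mathcal N(\mathcal V(\mathcal F),\varepsilon)\le C\varepsilon^{-D_+/\beta}$ for $0<\varepsilon\le1$.*

**Construct hard instances.** Curvature $h^{\beta-2}$ in the action is enough to keep a maximizer in place under a bump of height $h^\beta$. For $\beta>2$ this curvature is small, which lets the maximizer oscillate rapidly without violating the Hölder bound. The oscillation can then be passed from one action coordinate to another.

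**Lemma 4.3.** *In each case of the table and for all small $h$, there are $N\ge ch^{-D_-}$ points $(x_j,a_j)\in[0,1]^d$ with distinct states, and functions $f_\omega$, $\omega\in\{0,1\}^N$, of $\beta$-Hölder norm at most $C$, such that*
$$V_{f_\omega}(x_j)=f_\omega(x_j,a_j)=c_0h^\beta\omega_j\qquad\text{for all }j,\omega,$$
*where $c_0>0$ is a constant. In cases (a)–(c), each $f_\omega$ is concave in the action.*

After rescaling, Lemma 4.3 also gives $\log\mathcal N(\mathcal V(\mathcal F),\varepsilon)\ge c\varepsilon^{-D_-/\beta}$ for small $\varepsilon$. The table therefore describes the entropy as well as the risk.

## 5. Conclusion

Weighting toward the optimal policy lowers the effective dimension of $Q^*$ estimation. It removes the action dimension exactly when $\beta\le2$, and removes a proper part of it otherwise. We determined the rate up to constants in cases (a) and (d), and its exponent in case (c).

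Two questions remain. The first is the exact exponent in the rest of case (b), including whether $\underline d$ is sharp for concave functions of several action coordinates. The second concerns the design. Our lower bounds use finitely supported distributions, and faster rates may be possible when the state density is bounded below.

## Appendix A. Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 4.1

Rescale so that $B=1$, and condition on $\widehat w$. Let $e_0=\|\sqrt{\widehat w}-\sqrt{w^*}\|_{L^2(P^{\pi^b})}$. Let $\overline V\in\mathcal G$ attain $\varepsilon=\min_{V\in\mathcal G}\|V-V^*\|_*$. For $g=V-U$, put
$$\xi=g(X)\{V(X)-R-\gamma V(X')-c_\gamma g(X)/2\},$$
so that $|\xi|\le2|g(X)|\le2$. With $u=V-V^*$, the first part of (1) gives
$$\mathcal L(V,U):=\mathbb E_*\xi=\mathbb E_*\big[g(X)\{u(X)-\gamma u(X')\}\big]-\tfrac{c_\gamma}2\|g\|_*^2.$$
The second part gives $\gamma|\mathbb E_*g(X)v(X')|\le\sqrt\gamma\|g\|_*\|v\|_*$ for every $v$. Hence
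$$\begin{aligned}\mathcal L(\overline V,U)&\le2\varepsilon\|\overline V-U\|_*-\tfrac{c_\gamma}2\|\overline V-U\|_*^2,\\ \mathcal L(V,\overline V)&\ge\tfrac{c_\gamma}2\|V-\overline V\|_*^2-2\varepsilon\|V-\overline V\|_*.\end{aligned}\tag{A.1}$$

Since $\|\sqrt{\widehat w}\,g\|_{L^2(P^{\pi^b})}\le\|g\|_*+e_0$, we have
$$\big|\mathbb E_{P^{\pi^b}}(\widehat w-w^*)\xi\big|\le2e_0(2\|g\|_*+e_0),\qquad \mathbb E_{P^{\pi^b}}(\widehat w\xi)^2\le4\Psi(\|g\|_*+e_0)^2.$$
For $t>0$ set $\Delta=\varepsilon+e_0+\sqrt{\Psi\{\log(2|\mathcal G|^2)+t\}/n}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
$$|\widehat{\mathcal L}(V,U)-\mathcal L(V,U)|\le C\Delta(\|V-U\|_*+\Delta)\qquad\text{for all }V,U\in\mathcal G.$$
On this event, (A.1) and the definition of $\widehat V$ show that $s=\|\widehat V-\overline V\|_*$ satisfies
$$\tfrac{c_\gamma}2s^2-C\Delta(s+\Delta)\le\widehat{\mathcal L}(\widehat V,\overline V)\le\max_U\widehat{\mathcal L}(\overline V,U)\le C\Delta^2/c_\gamma.$$
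Thus $s\le C\Delta/c_\gamma$. Use $c_\gamma\ge(1-\gamma)/2$, integrate the tail bound, and average over $\widehat w$. ∎

### A.2. Proof of Lemma 4.2

**The case $\beta\le2$.** Let $f_h$ be the convolution of $f$ in $x$ with a smooth, symmetric, compactly supported probability density at scale $h\le1$. Then $\|f-f_h\|_\infty\le Ch^\beta$. The $x$-derivatives of $f_h$ of order at most two are bounded by $C'h^{\beta-2}$. Therefore
$$x\mapsto h^{2-\beta}V_{f_h}(x)/C'+k|x|^2/2$$
is convex, with supremum norm and Lipschitz constant at most $C$. Lemma B.1 at accuracy $h^2$ gives $\log\mathcal N(\mathcal V(\mathcal H^\beta),Ch^\beta)\le Ch^{-k}$. This proves (a).

For $\beta>2$, the class $\mathcal H^\beta$ lies in a $2$-Hölder ball. The entropy is therefore at most $C\varepsilon^{-k/2}=C\varepsilon^{-(k+\kappa)/\beta}$. This proves (d), and also (b) when $l>\kappa+1$. From now on, let $\beta>2$ and $l\le\kappa+1$.

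**Step 1: reduction to counting cells.** Fix an integer $\Lambda\ge2$, to be chosen in Step 6. Constants $C$ may depend on it. All cubes are closed cubes of the $\Lambda$-adic grids. The *children* of a cube are its subcubes of the next generation. Let $h$ be a negative power of $\Lambda$, and call a cube of side $h$ in $[0,1]^d$ a *cell*.

A collection of cells *serves* a state $x$ if its union contains a point $(x,a)$ with $f(x,a)\ge V_f(x)-Ch^\beta$.

Suppose that, for each $f\in\mathcal F$, some $N$ cells serve all states. Record these cells and a Taylor polynomial of degree $p$ on each, with coefficients rounded to multiples of $h^\beta$. At a given $x$, maximizing the recorded polynomials over their cells recovers $V_f(x)$ within $Ch^\beta$. Consequently,
$$\log\mathcal N(\mathcal V(\mathcal F),Ch^\beta)\le CN\log(1/h).\tag{A.2}$$

**Step 2: rich cubes and clusters.** Fix $f$ and let $\Gamma=\{(x,a):f(x,a)=V_f(x)\}$. Let $C_0$ be the larger of the constants of Lemma B.2 for $(j,\sigma)=(d,\beta-1)$ and $(k,\beta)$. Put $C_1=C_0+2l$. Neither constant depends on $\Lambda$.

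Call a cube $J\times I\subseteq\mathcal X\times\mathcal A$ of side $r$ *rich* if more than $C_1\Lambda^{d-1}$ of its children meet $\Gamma$. At most $2l\Lambda^{d-1}$ children have an action factor touching $\partial I$. In any other child, a point of $\Gamma$ is an interior maximizer, so $\nabla_af=0$ there. Lemma B.2 gives $|\nabla_af|\le Cr^{\beta-1}$ on a rich cube. Hence
$$|f(x,a)-f(x,a')|\le Cr^\beta\qquad(x\in J,\ a,a'\in I).\tag{A.3}$$

The *pattern* of a rich cube is the set of children $J'$ of $J$ for which $J'\times I$ meets $\Gamma$. It has more than $C_0\Lambda^{k-1}$ elements. A *cluster* is the part of $\Gamma$ lying in the rich cubes with a given $J$ and a given pattern. There are at most $2^{\Lambda^k}$ clusters over each $J$.

Let $a,a'$ be actions occurring in one cluster, and put $g=f(\cdot,a)-f(\cdot,a')$. By (A.3), every child in the pattern contains a state at which $a$ is $Cr^\beta$-optimal, and there $g\ge-Cr^\beta$. By symmetry it also contains a state where $g\le Cr^\beta$. Since the child is connected, it contains a state where $|g|\le Cr^\beta$. A second use of Lemma B.2 gives
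$$\big|\partial_x^s\{f(x,a)-f(x,a')\}\big|\le Cr^{\beta-\|s\|_1}\qquad(x\in J,\ \|s\|_1\le2).\tag{A.4}$$

**Step 3: splitting a cluster.** We claim that, for $0<\delta\le1$, a cluster splits into at most $C\delta^{-k}$ groups such that any two points $(x,a),(x',a')$ of a group satisfy
$$|x-x'|\le r\delta,\qquad|f(y,a)-f(y,a')|\le Cr^\beta\big(\delta+|y-x|/r\big)^2\quad(y\in J).\tag{A.5}$$

Fix an action $a_0$ of the cluster and write the states of $J$ as $x=x_J+ru$, $u\in[0,1]^k$. Set
$$g_a(u)=\{f(x,a)-f(x,a_0)\}/(Cr^\beta).$$
By (A.4), we can choose $C$ so that the gradient and Hessian of $g_a$ have norm at most one. On the cluster define $T(u,a)=\nabla g_a(u)+2u$.

For two points $(u,a),(u',a')$ of the cluster, let $G=g_a-g_{a'}$. Optimality gives $G(u)\ge0\ge G(u')$. Taylor expansion of $g_a$ at $u$ and of $g_{a'}$ at $u'$ gives
$$G(u)-G(u')+|u-u'|^2\le\langle T(u,a)-T(u',a'),\,u-u'\rangle.$$
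Partition the bounded range of $T$ into $C\delta^{-k}$ sets of diameter at most $\delta$, and take their preimages as the groups. Within a group, the display gives $|u-u'|\le\delta$ and $0\le G(u)\le\delta^2$. Also,
$$|\nabla G(u)|\le|T(u,a)-T(u',a')|+3|u-u'|\le4\delta.$$
Expanding $G$ at $u$ proves (A.5).

**Step 4: serving a cluster.** Let $r>h$ and take $\delta=(h/r)^{\beta/2}\le h/r$. Choose one representative $(x',a')$ in each group. By (A.5), every $(x,a)$ in that group satisfies $|x-x'|\le h$ and $f(x,a')\ge V_f(x)-Ch^\beta$. Boundedly many cells therefore serve the states of a group. The states of the cluster are served by at most
$$C(r/h)^{k+\kappa}\ \text{cells}.\tag{A.6}$$

**Step 5: the concave scalar case.** If $l=1$ and $f\in\mathcal H^\beta_{\rm c}$, we improve (A.6) to
$$C(r/h)^{k+\beta/2-1}\sqrt{\log(1/h)}\ \text{cells}.\tag{A.7}$$

Take $\delta=h/r$ in Step 3. After splitting each group into boundedly many parts, we have $C(r/h)^k$ groups, each with its states in one cube $E\subseteq J$ of side $h$. For actions $a,a'$ of a group, (A.5) gives
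$$|f(y,a)-f(y,a')|\le W:=Cr^{\beta-2}h^2\qquad(y\in E).$$

Put $\epsilon=h^\beta$. For each state $x$ of the group, let
$$K_x=\{a:f(x,a)\ge V_f(x)-C_2\epsilon\},$$
where $C_2$ is a large constant. By concavity, $K_x$ is a compact interval. If a family of compact intervals has at most $m$ pairwise disjoint members, then some set of $m$ points meets every member. In our setting those points give $m$ cells serving the group. It therefore suffices to show that any disjoint intervals $K_{x_1}<\dots<K_{x_m}$ satisfy
$$m\le C\sqrt{(W/\epsilon)\log(1/h)}.\tag{A.8}$$

Choose $a_j$ with $(x_j,a_j)$ in the group. For $1<j<m$, let $G_j(y)$ be the amount by which $f(y,a_j)$ exceeds the chord of $f(y,\cdot)$ between $a_{j-1}$ and $a_{j+1}$. Then $G_j\ge0$ on $E$. Moreover $G_j(x_j)>C_2\epsilon$, because $a_{j\pm1}\notin K_{x_j}$.

On $E$, the function $G_j$ is within $C\epsilon$ of a polynomial of degree $p$. Let $Y$ be the regular grid of $(p+1)^k$ points in $E$. Polynomial interpolation gives
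$$\max_EG_j\le C\max_YG_j+C\epsilon,$$
with $C$ independent of $C_2$. For large $C_2$ we obtain $\sum_{y\in Y}G_j(y)\ge\epsilon$.

Now let $F(a)=\sum_{y\in Y}f(y,a)$. This function is concave and $C$-Lipschitz, and $|F(a_i)-F(a_j)|\le CW$. Let $s_j$ be its chord slope on $[a_j,a_{j+1}]$, and let $t_j=a_{j+1}-a_j$. The preceding inequality reads
$$\epsilon\le(s_{j-1}-s_j)\frac{t_{j-1}t_j}{t_{j-1}+t_j}\le(s_{j-1}-s_j)\min(t_{j-1},t_j).$$
Consecutive slopes thus differ by at least $\epsilon$, so at most two lie in $(-\epsilon,\epsilon)$. For $j\ge2$ with $s_j\ge\epsilon$, the inequality $1-z\le\log(1/z)$ gives
$$\epsilon\le\log(s_{j-1}/s_j)\,\{F(a_j)-F(a_{j-1})\}.$$
These indices form an initial segment, and both factors telescope. Their sums are at most $C\log(1/h)$ and $CW$, respectively. Taking square roots and applying Cauchy–Schwarz bounds the number of such indices by the right side of (A.8). Reflection in $a$ handles the slopes that are at most $-\epsilon$. This proves (A.8), and hence (A.7).

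**Step 6: balancing the counts.** Choose $\Lambda$ so that $C_1\le\Lambda^{\eta/2}$. Let $L\in[1,1/h]$ be a power of $\Lambda$.

Consider first the points of $\Gamma$ that lie in no rich cube of side $r\in(h,Lh]$. Start from the $(Lh)^{-d}$ cubes of side $Lh$ and descend to side $h$. At each generation, a cube containing such a point has at most $C_1\Lambda^{d-1}$ children meeting $\Gamma$. These points are therefore covered by at most $h^{-d}L^{-1+\eta/2}$ cells.

Every other point of $\Gamma$ lies in a cluster at some scale $r\in(h,Lh]$. There are at most $Cr^{-k}$ clusters at scale $r$. Summing (A.6) over the geometric sequence of scales gives $Ch^{-k}L^\kappa$ cells. All states are thus served by
$$N\le Ch^{-k}\big(h^{-l}L^{-1+\eta/2}+L^\kappa\big)$$
cells. Since $l\le\kappa+1$, we may take $L\asymp h^{-l/(\kappa+1)}$, which gives $N\le Ch^{-\overline d-\eta/2}$. Now (A.2) proves (b). It also proves (c) for $k=1$, where $\overline d=2-2/\beta$.

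In the concave scalar case, use (A.7) in place of (A.6) and take $L\asymp h^{-2/\beta}$. Then
$$N\le Ch^{-(k+1-2/\beta)-\eta/2}\sqrt{\log(1/h)},$$
and (A.2) completes (c). ∎

### A.3. Proof of Lemma 4.3

In any dimension, let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $\{\|z\|_\infty\le1/8\}$ and supported in $\{\|z\|_\infty<1/2\}$. For $r\le1$, a sum of functions $r^\beta\chi((z-z_j)/r)$ with $r$-separated centers in $\|\cdot\|_\infty$ has $\beta$-Hölder norm at most $C$. The functions below are multiplied by a fixed smooth cutoff that equals one near $[0,1]^d$.

**Case (a).** Let the $x_j$ form an $h$-grid in $\mathcal X$, and choose the $a_j$ arbitrarily. Take $f_\omega(x,a)=h^\beta\sum_j\omega_j\chi((x-x_j)/h)$.

**Cases (b) and (c).** Since $\underline d=k+1-2/\beta$ when $l=1$, it suffices to treat (b). Write $z=(x,a)=(z_1,\dots,z_d)$. Set $r_i=h$ for $i>d$, and define $r_i=r_{i+k}^{\theta}$ for $i=d,d-1,\dots,k+1$. Then
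$$r_i^\beta=r_{i+k}^{\beta-2}\ge h^{\beta-2}\quad(k<i\le d),\qquad\prod_{i=k+1}^dr_i=h^{\underline d-k}.\tag{A.9}$$
Let $\phi(t)=\frac12+\frac14\sin(2\pi t)$. For a small constant $\tau>0$, define
$$f_0(z)=-\sum_{i=k+1}^d\tau^i\,r_i^\beta\big\{z_i-\phi(z_{i-k}/r_i)\big\}^2.$$
The derivatives of order $s\le p+1$ of the $i$th term are $\mathcal O(r_i^{\beta-s})$. Hence $f_0$ has bounded $\beta$-Hölder norm.

Let $v$ be an action direction, so that $v_1=\dots=v_k=0$. On the unit cube, the second derivative of the $i$th square in direction $v$ is
$$2\big(v_i-\phi'v_{i-k}/r_i\big)^2-2(z_i-\phi)\phi''v_{i-k}^2/r_i^2\ \ge\ v_i^2-Cv_{i-k}^2/r_i^2.$$
By (A.9), if $\tau$ is small enough,
$$-\partial_v^2f_0\ge\sum_{i=k+1}^d\tau^ir_i^\beta(1-C\tau^k)v_i^2\ge ch^{\beta-2}|v|^2.\tag{A.10}$$

We next choose many zeros of $f_0$ in $[\frac14,\frac34]^d$. Choose the last $k$ coordinates from an $h$-grid. Then, for $i=d,d-1,\dots,k+1$, choose $z_{i-k}$ to solve $\phi(z_{i-k}/r_i)=z_i$. At that stage $z_i$ has already been chosen. By periodicity there are at least $c/r_i$ solutions in $[\frac14,\frac34]$ with spacing $r_i\ge h$.

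Different sequences of choices give points at $\|\cdot\|_\infty$-distance at least $h$. By (A.9), we obtain $N\ge ch^{-\underline d}$ points $z^{(j)}=(x_j,a_j)$ at which $f_0$ and $\nabla f_0$ vanish. Put
$$f_\omega(z)=f_0(z)+c_0h^\beta\sum_j\omega_j\chi\big((z-z^{(j)})/h\big).$$
The added term has Hessian norm at most $Cc_0h^{\beta-2}$. For small $c_0$, (A.10) shows that $f_\omega$ is strictly concave in $a$. Its gradient vanishes at $z^{(j)}$, so $a_j$ is the unique maximizer at $x_j$. In particular the states $x_j$ are distinct, and the maximum equals $c_0h^\beta\omega_j$.

**Case (d).** Since $l>\beta k$, we can fix an integer $b\ge2$ such that $\lambda=1/(4b^k)$ satisfies $b^{-l}\le\lambda^\beta/2$.

Divide $\mathcal A$ into $b^{kl}$ equal cubes, and keep in each the concentric cube of one quarter the side. Label the kept cubes bijectively by vectors $v(I)\in\{0,\dots,b^l-1\}^k$. Repeat this inside every kept cube. Generation $t$ consists of cubes $I$ of side $\lambda^t$, with centers $a_I$. Their fourfold dilations have disjoint interiors and lie in their parents.

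Let $T$ be the largest integer for which $\delta=b^{-lT}$ satisfies $\delta^2\ge h^\beta$. Define
$$\psi(a)=\sum_{t=1}^Tb^{-lt}\sum_{I\text{ in generation }t}v(I)\,\chi\Big(\frac{a-a_I}{4\lambda^t}\Big).$$
Its $\beta$-Hölder norm is at most $C\sum_tb^{-lt}\lambda^{-\beta t}\le C$. On each cube $I_j$ of generation $T$, the map $\psi$ takes a constant value $x_j$. These values run once through $\delta\mathbb Z^k\cap[0,1)^k$, so there are $N=\delta^{-k}\ge ch^{-\beta k/2}$ of them.

Let $a_j$ be the center of $I_j$, and set
$$f_\omega(x,a)=-|x-\psi(a)|^2+h^\beta\sum_j\omega_j\chi\big((a-a_j)/\lambda^T\big).$$
This function has bounded Hölder norm, because $h^\beta\le\delta\le\lambda^{\beta T}$. At the state $x_j$:

- its maximum over $I_j$ is $h^\beta\omega_j$, attained at $a_j$;
- on any other $I_i$ it is at most $-\delta^2+h^\beta\le0$;
- outside these cubes it is at most zero.

This proves the claim. ∎

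### A.4. Proof of Theorem 4.1

Take $\varepsilon=\rho_n(D_+)$. Clipping does not increase the distance to $V^*$, and Lemma 4.2 gives
$$\log(2|\mathcal G|)/n\le C\varepsilon^{-D_+/\beta}/n=C\varepsilon^2.$$
By (1), $\|\widehat Q-Q^*\|_*=\|\widehat V-V^*\|_*$, so Lemma 4.1 gives the first claim.

For the second, $\mathcal L_{w^*}(Q^*)=0$. With $u=\widehat V-V^*$, property (1) gives
$$\mathcal L_{w^*}(\widehat Q)=\big|\mathbb E_*[u(X)-\gamma u(X')]\big|\le2\|u\|_*.\qquad∎$$

### A.5. Proof of Theorem 4.2

The upper bound is Theorem 4.1 with $\widehat w=w^*$.

For the lower bound, take the family of Lemma 4.3 and put $b_0=\min(M,R_{\max})/2$. Choose a constant $c_1>0$ so that each $c_1f_\omega$ has Hölder norm at most $(1-\gamma)b_0/4$. Then $Q_\omega=b_0+c_1f_\omega$ belongs to $\mathcal F$, and
$$\mu_\omega(x,a):=Q_\omega(x,a)-\gamma V_{Q_\omega}(x)\in\big[(1-\gamma)b_0/2,\ 3R_{\max}/4\big].$$
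Consider the MDP with $X'=X$ and rewards in $\{0,R_{\max}\}$ of mean $\mu_\omega$. It satisfies $\mathcal T^*Q_\omega=Q_\omega$, so $Q^*=Q_\omega$.

Start uniformly on the states $x_j$, and let both policies play $a_j$ at $x_j$. This action is optimal for every $\omega$. Thus $P^{\pi^b}=P^{\pi^*}$ is uniform on the $N$ points and $w^*=1$. Neither law depends on $\omega$.

Changing $\omega_j$ changes $Q^*(x_j,a_j)$ by $c_0c_1h^\beta$. Among the observed points it changes the reward law only at $(x_j,a_j)$, where the mean moves by at most $Ch^\beta$. The reward probabilities are bounded away from zero and one. The Kullback–Leibler divergence between the two laws of $\mathbb D$ is therefore at most
$$Cnh^{2\beta}/N\le Cnh^{2\beta+D_-}.$$
Choose $h=cn^{-1/(2\beta+D_-)}$ with $c$ small enough that this is at most $1/2$. Lemma B.3 gives $\mathfrak M_n(\mathcal F)\ge ch^\beta\ge c\rho_n(D_-)$. ∎

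## Appendix B. Auxiliary Results

**Lemma B.1 (Bronshtein [11]).** *Let $\mathcal C$ be the class of convex functions on $[0,1]^k$ whose supremum norm and Lipschitz constant are at most $K$. Then $\log\mathcal N(\mathcal C,\varepsilon)\le C(k,K)\,\varepsilon^{-k/2}$ for $0<\varepsilon\le1$.*

**Lemma B.2 (discrete Remez inequality, after [13]).** *For $j\in\mathbb N$ and $\sigma>0$ there is $C_0=C_0(j,\sigma)$ with the following property. Let $g$ have $\sigma$-Hölder norm at most $K$ on $\mathbb R^j$. Divide a cube $J$ of side $r\le1$ into $\Lambda^j$ equal closed children. If more than $C_0\Lambda^{j-1}$ children contain a point where $|g|\le Kr^\sigma$, then*
$$|\partial^sg|\le C(j,\sigma,\Lambda)\,Kr^{\sigma-\|s\|_1}\quad\text{on }J,\qquad\|s\|_1<\sigma.$$

*Proof.* Rescale $J$ to the unit cube. Let $Z$ be the zero set in this cube of a nonzero polynomial of degree less than $\sigma$. By Wongkew's theorem [16], the $t$-neighborhood of $Z$ in the cube has volume at most $C(j,\sigma)t$. Taking $t=\sqrt j/\Lambda$ shows that $Z$ meets at most $C_0\Lambda^{j-1}$ children.

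For any larger set $S$ of children, consider $P\mapsto\max_{E\in S}\min_E|P|$ on polynomials of degree less than $\sigma$. This functional is continuous, positively homogeneous, and positive for $P\ne0$. By compactness it dominates a constant multiple of the coefficient norm. There are finitely many sets $S$, so the constant depends only on $j$, $\sigma$ and $\Lambda$.

Apply this to the Taylor polynomial of the rescaled $g$. The remainder and its derivatives of order less than $\sigma$ are at most $CKr^\sigma$, so the coefficients are at most $CKr^\sigma$ as well. Undoing the rescaling finishes the proof. ∎

**Lemma B.3 (Assouad; see [17, Theorem 2.12]).** *Let $\mathbb P_\omega$, $\omega\in\{0,1\}^N$, be probability laws whose Kullback–Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator $\widehat\omega\in\mathbb R^N$ satisfies*
$$\max_\omega\mathbb E_\omega\frac1N\sum_j(\widehat\omega_j-\omega_j)^2\ge\frac1{16}.$$

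## References

[1] L. Kang, J. Z. Yang, C. Yuan, C. Zhong. Deep weighted Bellman residual minimization for $Q^*$ estimation. arXiv preprint, September 2026.

[2] X. Chen, Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. *ICML*, 2022.

[3] X. Chen, Y. Jiao, L. Kang, J. Z. Yang, C. Zhong. Offline deep $Q^*$ estimation with diffusion models. arXiv:2608.14401.

[4] L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[5] M. Haußmann, M. M. Çelikok, M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.

[6] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.

[7] A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71, 2008.

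[8] T. Xie, N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: a theoretical comparison. *UAI*, 2020.

[9] Y. Yomdin. On functions representable as a supremum of a family of smooth functions. *SIAM J. Math. Anal.* 14, 1983.

[10] Q. Qi. Deep Q-learning on Hölder spaces. arXiv:2606.16846.

[11] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[12] M. Jin, V. Khattar, H. Kaushik, B. Sel, R. Jia. On solution functions of optimization: universal approximation and covering number bounds. arXiv:2212.01314.

[13] Y. Yomdin. Remez-type inequality for discrete sets. *Israel J. Math.* 186, 2011.

[14] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[15] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[16] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.

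[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
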